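# p-MEAN AND q-MEDOID CLUSTERING WITH FIXED AND ARBITRARY CLUSTER SIZES: CONDITIONAL LOWER BOUNDS AND AN APPROXIMATION SCHEME

Claude

*Autonomous unpublished manuscript*

**Abstract:** Points of a Euclidean space are to be split into $k=p+q$ clusters with the least sum of squared distances to the centers. Here $p$ centers are unrestricted (means) and $q$ centers must be input points (medoids). We give a randomized $(1+\varepsilon)$-approximation algorithm whose running time is $(2k/\varepsilon)^{\mathcal O(E)}$ times a polynomial. The exponent is $E=k/\varepsilon+q/\varepsilon^2$ for fixed cluster sizes and $E=k/\varepsilon+q^2/(k\varepsilon^2)$ for arbitrary ones. Our main result is that both exponents are almost optimal. Under the randomized Satisfiability Hypothesis, time $2^{E^{1-\beta}}$ times a polynomial is impossible for every $\beta>0$, whenever $q$ and $1/\varepsilon$ are fixed positive powers of $k$. Moreover, unless FPT = W[1], no deterministic scheme for medoids lowers the power of $1/\varepsilon$ in the exponent below 2, whatever its computable dependence on $k$.

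**Keywords:** Euclidean space, mean, medoid, cluster sizes, approximation scheme, conditional lower bound.

**MSC:** 68Q17, 68W25, 90C27.

## 1. INTRODUCTION

This paper deals with sum-of-squares clustering in a Euclidean space of unbounded dimension, where some centers are means and the others are medoids. Our goal is to determine how the time needed for a $(1+\varepsilon)$-approximation depends on the number of centers of each type, and on whether the cluster sizes are prescribed.

Pyatkin [1] completed the classification of 2-clustering problems by these two features. A problem is NP-hard if one of its centers is a mean, and polynomially solvable otherwise. Prescribing the sizes makes no difference to this classification. He also obtained a 2-approximation for one mean and one medoid by trying all pairs of input points, and asked for an approximation scheme. He later constructed such schemes for a fixed number of centers of mixed types [2, 3]. We ask how fast a scheme for mixed centers can be.

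For $k$ means the answer is known. Up to logarithmic factors, the exponent $k/\varepsilon$ is achievable both for arbitrary [4] and for fixed [5] sizes. Cohen-Addad, Karthik, Saulpic and Schwiegelshohn [6] derived an almost matching lower bound from a new hypothesis. Karthik and Minzer [7] refuted that hypothesis in the required range and proved the bound $2^{(k/\varepsilon)^{1-o(1)}}$ under the Satisfiability Hypothesis (SH, stated in Section 2). Their theorem requires $1/\varepsilon=o(k/\operatorname{polylog}k)$, and they report that supplementary material removes this condition. For centers taken from a finite set, lower bounds on exact algorithms are given in [8]. We know of no earlier lower bound for approximating medoids whose exponent is polynomially larger than $k/\varepsilon$.

For $p$ means and $q$ medoids, with $k=p+q$, put
$$E_{\rm fix}=\frac k\varepsilon+\frac q{\varepsilon^2},\qquad E_{\rm arb}=\frac k\varepsilon+\frac{q^2}{k\varepsilon^2}.$$
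We show that these are the right exponents for fixed and arbitrary sizes, respectively. The upper bounds hold for all $p,q,\varepsilon$ and use randomization. The lower bounds assume SH (its randomized form for randomized algorithms) and hold when $q$ and $1/\varepsilon$ are any fixed positive powers of $k$. In Table 1, the entries settled here are in **bold**.

Table 1: The exponent $E$ in the approximation time $2^{E^{1\pm o(1)}}$, under the above conditions

| Centers | Fixed sizes | Arbitrary sizes |
|---|---|---|
| $k$ means | $k/\varepsilon$ [5, 7] | $k/\varepsilon$ [4, 7] |
| $k$ medoids | $\boldsymbol{k/\varepsilon^2}$ | $\boldsymbol{k/\varepsilon^2}$ |
| $p$ means, $q$ medoids | $\boldsymbol{k/\varepsilon+q/\varepsilon^2}$ | $\boldsymbol{k/\varepsilon+q^2/(k\varepsilon^2)}$ |

This picture differs from that of [1] in two ways. First, medoids are now the harder type of center. Second, prescribing the sizes matters, but only when the types are mixed. Medoids start to dominate the exponent at $q\approx k\varepsilon$ for fixed sizes, and only at $q\approx k\sqrt\varepsilon$ for arbitrary ones. For example, $q=k^{3/4}$ and $\varepsilon=k^{-1/2}$ give exponents of order $k^{7/4}$ and $k^{3/2}$.

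A bounded number of medoids can be enumerated in polynomial time, as in [1], so our lower bounds necessarily concern growing $q$. They also limit this enumeration: they remain true if the polynomial factor is allowed to have degree $q^{1-\beta}$.

Section 2 states the problem and collects auxiliary facts. Section 3 proves the lower bounds, including one that needs only FPT $\ne$ W[1]. Section 4 gives the algorithm, and Section 5 lists open questions.

## 2. PRELIMINARIES

**Problem 1.** *Given points $\mathcal Y=\{y_1,\dots,y_N\}$ in $\mathbb Q^d$ and integers $p,q\ge0$ with $1\le k=p+q\le N$, find a partition of $\mathcal Y$ into non-empty clusters $\mathcal C_1,\dots,\mathcal C_k$, free centers $c_1,\dots,c_p\in\mathbb R^d$ and medoids $c_{p+1},\dots,c_k\in\mathcal Y$ minimizing*
$$f=\sum_{i=1}^k\sum_{y\in\mathcal C_i}\|y-c_i\|^2 .$$
*In the version with fixed sizes, each $|\mathcal C_i|$ is specified in the input.*

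As in [1], a medoid is not required to lie in its own cluster. Input points may coincide (but see Remark 11). We write $f^*$ for the optimum and $L$ for the input length, and assume $0<\varepsilon\le1$. For the centroid $\overline y(\mathcal C)$ of a cluster and any point $c$,
$$\sum_{y\in\mathcal C}\|y-c\|^2=\sum_{y\in\mathcal C}\|y-\overline y(\mathcal C)\|^2+|\mathcal C|\,\|c-\overline y(\mathcal C)\|^2. \tag{1}$$

Fix an optimal solution. Let $n_i$, $\mu_i$ and $c_i^*$ be the size, centroid and center of its cluster $\mathcal C_i$, and put
$$V_i=\sum_{y\in\mathcal C_i}\|y-\mu_i\|^2,\qquad P_i=n_i\|c_i^*-\mu_i\|^2 .$$
By (1), $f^*=\sum_iV_i+\sum_{i>p}P_i$. The following observation is the source of the difference between the two versions.

**Proposition 2.** *If the sizes are arbitrary, then $\sum_{i>p}P_i\le(q/k)f^*$.*

*Proof.* Keep the partition and choose the centers anew. In each of the $q$ clusters with the smallest $V_i$, take as a medoid its point $x$ nearest to $\mu_i$; then $n_i\|x-\mu_i\|^2\le V_i$. In the other clusters take the centroids. By (1), this solution costs at most $(1+q/k)\sum_iV_i$. Hence $\sum_{i>p}P_i\le(q/k)\sum_iV_i\le(q/k)f^*$. □

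The *Satisfiability Hypothesis* of Stearns and Hunt [9] is equivalent to the statement that, for every $\delta>0$, 3SAT with $n$ variables cannot be solved in time $\mathcal O(2^{n^{1-\delta}})$. It is also called Weak ETH or Almost ETH, and it is consistent with the recently announced refutations of ETH; see [10].

**Proposition 3** ([10]–[13]). *Assume SH. There is a constant $\gamma>0$ such that, for every $\delta>0$, no algorithm with running time $2^{\mathcal O(n^{1-\delta})}$ finds, in every $n$-vertex cubic graph, a cut within $\gamma n$ edges of the maximum. Under randomized SH the same holds for bounded-error randomized algorithms.*

The corresponding statement for Max-3SAT is [10, Corollary 5.1 and Theorem 7.1], a consequence of Dinur's PCP theorem [11]. It carries over to Max-Cut in cubic graphs by the L-reductions of [12, 13]. These increase the size only linearly, since in both problems the optimum is proportional to the size.

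**Lemma 4.** *Given an $n$-vertex cubic graph and an integer $j\in[20,n]$, one can find in polynomial time a perfect square $D\in[6n/j,\,36n/j]$ and a partition of the vertices into $j$ possibly empty classes of size at most $D/3$, such that vertices at distance 1 or 2 lie in different classes.*

*Proof.* Greedily color the square of the graph with 10 colors. Split each color class into the least number of pieces of size at most $h=\lceil2n/j\rceil\le3n/j$. There are at most $j/2+10\le j$ pieces. Let $D$ be the least perfect square with $D\ge3h$; then $D\le12h$. □

Both reductions in Section 3 use the following configuration. Let $u_1,u_2,\dots$ be orthonormal vectors, and call the points $o_g=12u_g$ *anchors*. A *site* with indices $g\ne h$ is a point $y=o_g+o_h+\xi_y$, where $\xi_y$ is orthogonal to all anchors. The idea of recording the classes of the two ends of an edge in separate coordinates comes from [6, 7]. Define the *gain* of a point $z$ at a site $y$ as
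$$\max\{0,\ 147+\|\xi_y\|^2-\|y-z\|^2\}.$$

**Lemma 5.** *Consider a family of sites in which each index occurs at most $\Delta$ times and $\sum_y\langle\xi_y,w\rangle^2\le\kappa\|w\|^2$ for all $w$.*

*(i) The total gain of any point $z$ is at most $588\Delta+\kappa$.*

*(ii) If $\|z-o_j\|<1$, then the total gain of $z$ at the sites without index $j$ is at most $\kappa\|z-o_j\|^2$.*

*Proof.* Write $z=z'+w$, where $z'$ lies in the span of the anchors and $w$ is orthogonal to it. The gain at $y$ is the positive part of
$$\big(147-\|o_g+o_h-z'\|^2\big)+\big(2\langle\xi_y,w\rangle-\|w\|^2\big). \tag{2}$$

(i) Three disjoint pairs $\{g,h\}$ give three orthogonal vectors $o_g+o_h$ of squared norm 288. By (1), their average squared distance from $z'$ is at least 192. So the pairs for which the first bracket is positive include no three disjoint ones, and some four indices meet them all. The positive parts of the first bracket therefore sum to at most $4\Delta\cdot147$. If the second bracket is positive for $t$ sites, then by the Cauchy–Schwarz inequality its sum over them is at most $2\sqrt{t\kappa}\,\|w\|-t\|w\|^2\le\kappa$.

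(ii) Here the first bracket is at most $147-(12\sqrt3-1)^2<-1$. Thus (2) is at most $2\langle\xi_y,w\rangle-1\le\langle\xi_y,w\rangle^2$. Sum over $y$ and use $\|w\|\le\|z-o_j\|$. □

## 3. COMPLEXITY RESULTS

The terms of order $1/\varepsilon^2$ come from the following problem.

**Problem 6 (List Max-Cut).** *Given are a perfect square $D=s^2\ge1$ and a loopless multigraph on the vertices $1,\dots,q$ with $m$ edges and maximum degree at most $D$. Each vertex has a non-empty list of vectors, each of which assigns signs $\pm1$ to the incident edges. Select a vector $\sigma_g$ from the list of each vertex $g$ so as to maximize the number of cut edges, that is, edges $e=gh$ with $\sigma_g(e)\ne\sigma_h(e)$.*

Let $M^*$ be the optimum and $\ell$ the total number of vectors in the lists.

**Lemma 7.** *Given an instance of Problem 6 and an integer $p\ge0$, one can build an instance of Problem 1 with $p$ means and $q$ medoids, in time polynomial in $\ell$, $D$ and $k=p+q$, such that every $(1+\varepsilon)$-approximate solution yields a selection with $M$ cut edges, where*

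*(a) $M^*-M\le\frac14+1550\,\varepsilon kD^{3/2}/\Lambda$ for arbitrary sizes, with $\Lambda$ any chosen positive integer such that $\Lambda^2\le\min\{D,k/q\}$;*

*(b) $M^*-M\le\frac14+1550\,\varepsilon qD^{3/2}$ for fixed sizes.*

*Proof.* (a) Take anchors $o_1,\dots,o_k$. Call an index $g$ *real* if $g\le q$, and *dummy* otherwise. Take further orthonormal vectors, orthogonal to the anchors: $v_0$, a vector $v_e$ for each edge $e$, and $v'_1,\dots,v'_D$. Put $W=600D$ and $T=4\ell s$. The input $\mathcal Y$ consists of three kinds of points.

- For every index $g$, two *guards* $o_g\pm2v_0$, each taken $TW$ times.
- For every edge $e=gh$, two sites $y_e^\pm=o_g+o_h\pm\Lambda v_e$, each taken $T$ times.
- For every real $g$ and every $\sigma$ in its list, one *candidate*
$$x_{g,\sigma}=o_g+\frac1s\Big(\sum_{e\ni g}\sigma(e)v_e+\sum_{j=1}^{D-\deg g}v'_j\Big).$$

Note that $\|x_{g,\sigma}-o_g\|=1$. Put $r=147+\Lambda^2$. If $g$ is an end of $e$, then
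$$\|y_e^\pm-x_{g,\sigma}\|^2=r-2\mp2\Lambda\sigma(e)/s\le r. \tag{3}$$
Otherwise this squared distance is $433+\Lambda^2>r$.

Consider a selection with $M$ cut edges. Let $\delta_y\le r$ be the squared distance from a site $y$ to the nearest selected candidate. By (3), the two sites of an edge contribute $2(r-2)-4\Lambda/s$ if the edge is cut, and $2(r-2)$ if it is not. So, counting each of the $2m$ sites once,
$$\sum_y\delta_y=2m(r-2)-4\Lambda M/s. \tag{4}$$
Whether or not an edge is cut, its contribution is attained by sending one of its sites to each end.

Define the *standard solution* of the selection as follows. The medoids are the selected candidates and the free centers are the dummy anchors. The sites are assigned as just described, and the guards and candidates of $g$ go to the center of $g$. A guard costs 5 if its index is real and 4 if it is dummy. The candidates cost at most $4\ell=T/s$ in total. Hence
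$$f^*\le T\big(G_0-4\Lambda M^*/s+1/s\big),\qquad\text{where } G_0=W(10q+8p)+2m(r-2). \tag{5}$$

Now take any solution, of cost $f$. We shall find a selection with
$$f\ge T\big(G_0-4\Lambda M/s\big). \tag{6}$$
To this end we ignore the cost of the candidates, charge every other point the squared distance to its nearest center, and divide all costs by $T$.

Let $B_g$ be the ball of radius 8 around $o_g$. These balls are disjoint, and the only input points in $B_g$ are the guards and candidates of $g$. Call a center *lone* if it is the only center in one of the balls. A center outside $B_g$ is at distance at least 6 from both guards of $g$. Thus the guards of $g$ cost at least $72W$ if $B_g$ contains no center. If $B_g$ has a lone center $z$, they cost at least
$$W\min\{36,\ 8+2\|z-o_g\|^2\}.$$

Call a lone center *good* if it is a medoid at a candidate, or a free center at distance less than 1 from a dummy anchor. All other centers are *bad*. Give each medoid the price $10W$ and each free center the price $8W$. The guards in the ball of a good medoid cost at least its price. Those in the ball of a good free center $z$ cost at least its price plus $2W\|z-o_g\|^2$. There are four types of bad centers; let $t_i$ be the number of those of type $i$.

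1. *Lone free centers in real balls.* The guards cost at least the price.
2. *Lone medoids at guards.* The guards cost at least $16W$, which exceeds the price by $6W$.
3. *Lone free centers in dummy balls, at distance at least 1 from the anchor.* The guards cost at least the price plus $2W$.
4. *Centers that are not lone.* There are $k$ centers and $k$ balls, so exactly $t_4$ balls have no lone center. At most $t_4/2$ of these contain two or more centers, so at least $t_4/2$ contain none. Their guards cost at least $36Wt_4$, which exceeds the total price of these centers by at least $26Wt_4$.

At most $p-t_1$ of the $p$ dummy balls have a lone free center. Each of the others has either a center of type 2 or no lone center, because it contains no candidate. Therefore $t_1\le t_2+t_4$. It follows that $6t_2+2t_3+26t_4\ge2t$, where $t=t_1+t_2+t_3+t_4$. So all guards together cost at least
$$W(10q+8p)+2Wt+2W\sum_z\|z-o_{g(z)}\|^2, \tag{7}$$
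where $z$ runs over the good free centers and $o_{g(z)}$ is the anchor nearest to $z$.

For each real $g$ whose ball has a good medoid $x_{g,\sigma}$, select $\sigma$. For the other real indices select arbitrarily. No good medoid has squared distance less than $\delta_y$ from a site $y$. Since $\delta_y\le r$, the sites cost at least $\sum_y\delta_y$ minus the total gain of the remaining centers.

Lemma 5 applies with $\Delta=2D$ and $\kappa=2\Lambda^2\le2D$. By part (i), a bad center gains at most $1178D\le2W$. By part (ii), a good free center $z$ gains at most $2D\|z-o_{g(z)}\|^2$, as no site has a dummy index. The last two terms of (7) cover all these gains. Together with (4), this proves (6).

Finally, $2m\le qD$ and $q\Lambda^2\le k$ give
$$G_0+1\le6000Dk+qD(145+\Lambda^2)+1\le6200Dk.$$
If $f\le(1+\varepsilon)f^*$, then (5) and (6) yield $4\Lambda(M^*-M)/s\le1/s+6200\,\varepsilon Dk$, and (a) follows.

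(b) Build the instance from (a) with no dummy indices and with $\Lambda=1$. Prescribe the size $2TW+T\deg g+\ell_g$ for the $g$-th medoid cluster, where $\ell_g$ is the length of the list of $g$. Every standard solution has exactly these sizes. Add $p$ pairs of coinciding points, at distance at least $R=200TDq$ from the other pairs and from the old points. Prescribe the size 2 for all clusters with free centers. Then (5) holds with $G_0=10Wq+2m(r-2)$, and in particular $f^*\le6200TDq$.

A cluster containing two points at distance at least $R$ costs at least $R^2/2>2f^*$. So in a $(1+\varepsilon)$-approximate solution, the cluster of each new point is contained in its pair. The medoid clusters have more than two points, so the $p$ pairs are exactly the clusters with free centers. No medoid is a new point, since its cluster would then cost at least $R^2$. What remains is a solution of the instance without dummy indices. Hence (6) applies, and the last step of (a), with $q$ in place of $k$, gives (b). □

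The term $k/\varepsilon$ comes from the means and is due to Karthik and Minzer [7]. We also need it when $1/\varepsilon\ge k$, so we include a short proof based on Lemma 5.

**Lemma 8.** *There is a constant $c>0$ with the following property. Given an $n$-vertex cubic graph and $p,q,\varepsilon$ with $20\le p\le n\le cp/\varepsilon$, one can build an instance of Problem 1 with arbitrary sizes, in time polynomial in $n$ and $q$, such that every $(1+\varepsilon)$-approximate solution yields a cut within $\gamma n$ edges of the maximum.*

*Proof.* Let $m=3n/2$, and let $M^*$ be the maximum size of a cut. For an orientation of the graph, let $J$ be the sum of the squared indegrees and $\nu$ the number of sources and sinks. The polynomial $x^2-3x+2$ equals 2 at $x=0,3$ and vanishes at $x=1,2$. Hence $J+m=4n+2\nu$.

Put the sources on one side and the sinks on the other. Add the remaining vertices one by one, each creating at most one uncut edge. This gives a cut of size $M\ge m-(n-\nu)$, so
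$$J+m\le3n+2M. \tag{8}$$
Conversely, direct the edges of a maximum cut from the first side to the second, and the other edges arbitrarily. An uncut edge prevents only its head from being a source (on the first side), or only its tail from being a sink (on the second). So this orientation has $\nu\ge n-(m-M^*)$, that is, $J+m\ge3n+2M^*$.

Apply Lemma 4 with $j=p$, and let $g(i)$ be the class of a vertex $i$. For an integer constant $K\ge6$, put $\Lambda=K\sqrt D$, $W=K^4D$ and $r=144+2\Lambda^2$. Take orthonormal vectors $v_i$, one for each vertex, orthogonal to the anchors. The input consists of:

- $W$ copies of each of the anchors $o_1,\dots,o_p$;
- a site $y_e=o_{g(i)}+o_{g(j)}+\Lambda(v_i+v_j)$ for every edge $e=ij$;
- $q$ remote points, so far from each other and from the rest that each is a singleton cluster in every 2-approximate solution.

Thus $p$ clusters are left for the anchors and sites. Lemma 5 applies with $\Delta=D$ and $\kappa=6\Lambda^2$.

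Fix an orientation. Let $F_g$ be any set of edges with heads in class $g$, and put $S_g=\sum_{e\in F_g}(y_e-o_g)$. The component of $S_g$ in the span of the anchors has norm at most $12D$. By Lemma 4, the tails of the edges of $F_g$ are distinct and lie outside class $g$. Therefore
$$\sum_g\|S_g\|^2\le144pD^2+\Lambda^2(J+m). \tag{9}$$
For the same reason, $\sum_g\|S_g\|^2\ge\Lambda^2(J+m)$ if the sets $F_g$ cover all edges.

To bound the optimum, take the orientation obtained from a maximum cut, and assign each site to the anchor of its head. Use the remote points as medoids. By (1), cluster $g$ costs $|F_g|r-\|S_g\|^2/(W+|F_g|)$. Since $|F_g|\le D$,
$$f^*\le mr-\frac{K^2(3n+2M^*)}{K^4+1}. \tag{10}$$

Now take a $(1+\varepsilon)$-approximate solution, of cost $f$, and consider the $p$ centers serving the anchors and sites. We estimate $f-mr$ by subtracting $r$ from the cost of each site. If some center is at distance less than 1 from $o_g$, match $o_g$ with a nearest center $o_g+w_g$. There are as many unmatched anchors as unmatched centers. The copies of an unmatched anchor cost at least $W\ge588D+6\Lambda^2$. By Lemma 5(i), the unmatched anchors and the sites served by unmatched centers together contribute a non-negative amount.

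For a matched anchor $o_g$, let $F_g$ be the set of edges that meet class $g$ and whose sites are served by $o_g+w_g$. By Lemma 5(ii), the copies of $o_g$ and all sites served by this center contribute at least
$$W\|w_g\|^2-2\langle S_g,w_g\rangle-6\Lambda^2\|w_g\|^2\ge-\frac{\|S_g\|^2}{W-6\Lambda^2}.$$
Direct the edges of each $F_g$ towards class $g$, and the other edges arbitrarily. By (8) and (9), we obtain a cut of size $M$ with
$$f\ge mr-\frac{144pD+K^2(3n+2M)}{K^4-6K^2}. \tag{11}$$

We have $pD\le36n$ and $f-f^*\le\varepsilon mr=\mathcal O(\varepsilon K^2Dn)$. So (10) and (11) give
$$M^*-M=\mathcal O(n/K^2+\varepsilon K^4Dn),$$
with an absolute implied constant. Since $\varepsilon D\le36c$, it suffices to choose first $K$ large and then $c$ small. □

We can now prove the main result.

**Theorem 9.** *Assume SH, and fix rationals $0<a\le1$, $b>0$ and $0<\beta<1$. Let $E=E_{\rm fix}$ for fixed sizes and $E=E_{\rm arb}$ for arbitrary sizes. In neither version can an algorithm find $(1+\varepsilon)$-approximate solutions of Problem 1 in time*
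$$2^{\mathcal O(E^{1-\beta})}\,L^{\mathcal O(q^{1-\beta})},$$
*even if only instances with $q=\lceil k^a\rceil$ and $\varepsilon=1/\lceil k^b\rceil$ are considered. Under randomized SH the same holds for bounded-error randomized algorithms.*

*Proof.* Write $E=k/\varepsilon+E'$. Then $k^{\alpha'}\le E'=\mathcal O(k^{\alpha'})$, where $\alpha'=a+2b$ for fixed sizes and $\alpha'=2a+2b-1$ for arbitrary sizes. Put $\alpha=\max\{1+b,\alpha'\}>1$.

Suppose that the algorithm exists, and take a cubic graph with a large number $n$ of vertices. Put $k=\lceil(Cn)^{1/\alpha}\rceil$ for a large constant $C$. Then $E=\mathcal O(n)$ and $20\le q\le k\le n$. We show how to find a cut within $\gamma n$ edges of the maximum in time $2^{n^{1-\Omega(1)}}$, contrary to Proposition 3.

*Case 1: $\alpha'\le1+b$.* Then $a<1$, so $p\ge k/2\ge20$ for large $n$, and $p/\varepsilon\ge Cn/2$. For $C\ge2/c$, Lemma 8 applies and gives an instance with $L=n^{\mathcal O(1)}$. If the algorithm is for arbitrary sizes, run it once. If it is for fixed sizes, run it on each of the at most $N^k$ size vectors and keep the best feasible output. The total time is $2^{\mathcal O(n^{1-\beta}+k\log n)}$, which is as required because $k=\mathcal O(n^{1/\alpha})$.

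*Case 2: $\alpha'>1+b$.* Then $E'\ge Cn$. Apply Lemma 4 with $j=q$ and contract each class into one vertex. Every assignment of signs to the vertices of a class induces signs on the incident edges. Let these sign vectors form the list of the class. We get an instance of Problem 6 with $\ell\le q2^D$ and $6n/q\le D\le36n/q$, whose selections correspond to the cuts of the graph.

Apply Lemma 7. For arbitrary sizes take $\Lambda=\lfloor\sqrt{k/q}\rfloor$, which is allowed since $k/q\le D$. In the two versions, respectively,
$$\varepsilon qD^{3/2}=\mathcal O\Big(n\sqrt{\frac{n\varepsilon^2}q}\Big),\qquad \frac{\varepsilon kD^{3/2}}\Lambda=\mathcal O\Big(n\sqrt{\frac{nk\varepsilon^2}{q^2}}\Big),$$
with absolute implied constants. Each radicand equals $n/E'\le1/C$ for its version. So $M^*-M\le\gamma n$ when $C$ and $n$ are large.

Here $\log L=\mathcal O(n/q+\log n)=\mathcal O(n/q)$. The total time is thus $2^{\mathcal O(n^{1-\beta}+nq^{-\beta})}$, which is as required because $q\ge n^{a/\alpha}$. □

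The square of $1/\varepsilon$ cannot be avoided even by paying much more in terms of $k$.

**Theorem 10.** *Let $0<\beta<1$ and let $F$ be a computable function. Unless FPT = W[1], no deterministic algorithm finds $(1+\varepsilon)$-approximate solutions of Problem 1 with $p=0$ in time $2^{F(k)/\varepsilon^{2-\beta}}L^{\mathcal O(1)}$. This holds both for fixed and for arbitrary sizes.*

*Proof.* Deciding whether an $n$-vertex graph has a clique of size $\omega\ge2$ is W[1]-complete with parameter $\omega$ [14]. We may assume that the graph has an edge. Assign to its vertices words $\varphi(v)\in\{\pm1\}^t$, with $4\le t=\mathcal O(\log n)$, that differ pairwise in at least $t/4$ positions. The greedy Gilbert–Varshamov construction does this in polynomial time.

Build an instance of Problem 6 whose vertices are the numbers $1,\dots,\omega$ and their unordered pairs, so that $q=\omega(\omega+1)/2$. Join each number to each pair containing it by a bundle of $t$ parallel edges. The lists are as follows.

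- A number $i$ has one vector for each vertex $v$ of the graph. It puts $\varphi(v)$ on every incident bundle.
- A pair $\{i,j\}$ with $i<j$ has one vector for each ordered pair $(v,v')$ of adjacent vertices. It puts $-\varphi(v)$ on the bundle to $i$ and $-\varphi(v')$ on the bundle to $j$.

If the clique exists, all edges can be cut. If not, then in every selection the two ends of some bundle use different vertices, so at least $t/4$ edges are uncut.

Let $D\le4\omega t$ be the least perfect square with $D\ge\omega t$, and put $1/\varepsilon=\lceil10^5q\,\omega^{3/2}\sqrt t\,\rceil$. Lemma 7 with $p=0$ and $\Lambda=1$ gives $M^*-M\le1/4+t/8<t/4$ in both versions. So a $(1+\varepsilon)$-approximate solution tells whether the clique exists.

The instance has size polynomial in $n$ and $\omega$. Moreover, for a computable $A=A(\omega)$,
$$F(q)/\varepsilon^{2-\beta}\le A(\log n)^{1-\beta/2}\le\log n+A^{2/\beta}.$$
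The assumed algorithm would thus solve the clique problem in FPT time. □

**Remark 11.** *Both theorems hold for pairwise distinct points.* Moving each point by at most $\delta$ changes $\sqrt f$ by at most $2\delta\sqrt N$ in every solution. All our instances have $f^*\ge1$. So, after the copies are separated using $\delta=\varepsilon/(100N)$, a $(1+\varepsilon)$-approximate solution is still $(1+2\varepsilon)$-approximate for the original instance. This affects only the constants in the proofs.

## 4. $(1+\varepsilon)$-APPROXIMATION ALGORITHM

The algorithm estimates each centroid by the average of a small sample, as in [15]. The samples are obtained by the method of [5, 16], and each medoid is then chosen as the input point nearest to its estimate. Running that method with accuracy of order $\varepsilon^2$ would already give the exponent $k/\varepsilon^2$. The improvement comes from using two sample sizes and Proposition 2.

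Let $\rho=1$ for fixed sizes and $\rho=q/k$ for arbitrary sizes. In both cases $\sum_{i>p}P_i\le\rho f^*$. Put
$$t'=\lceil160/\varepsilon\rceil,\qquad t''=\max\{t',\lceil1024\rho/\varepsilon^2\rceil\},\qquad S=pt'+qt'',\qquad\theta=\frac1{32k^2t''}.$$

We use $k$-means++ seeding [17]. In polynomial time it returns a random set $\mathcal B\subseteq\mathcal Y$ of at most $k$ points. The expectation of $\Phi=\sum_y\operatorname{dist}(y,\mathcal B)^2$ is at most $8(\ln k+2)$ times the optimal $k$-means cost, and hence at most $16kf^*$.

**Algorithm B: An Approximation Scheme for Problem 1**

*Step 0:* Carry out Steps 1–4 independently $8(2/\theta)^S$ times, and return the best solution found.

*Step 1:* Compute $\mathcal B$ and $\Phi$. Let $\pi$ be the average of the uniform distribution on $\mathcal B$ and the distribution giving $y$ the probability $\operatorname{dist}(y,\mathcal B)^2/\Phi$. If $\Phi=0$, let $\pi$ be uniform on $\mathcal B$.

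*Step 2:* Put $t_i=t'$ for $i\le p$ and $t_i=t''$ for $i>p$. For each $i$, let $z_i$ be the average of $t_i$ independent samples from $\pi$.

*Step 3:* Put $c_i=z_i$ for $i\le p$. For $i>p$, let $c_i$ be a point of $\mathcal Y$ nearest to $z_i$.

*Step 4:* Find an optimal feasible partition for these centers by solving a transportation problem.

**Theorem 12.** *With probability at least $2/3$, Algorithm B returns a $(1+\varepsilon)$-approximate solution of Problem 1. Its running time is $(2k/\varepsilon)^{\mathcal O(E)}L^{\mathcal O(1)}$, where $E=E_{\rm fix}$ for fixed sizes and $E=E_{\rm arb}$ for arbitrary sizes.*

*Proof.* Consider one trial and the optimal solution fixed in Section 2. By Markov's inequality, $\Phi\le32kf^*$ with probability at least $1/2$. Fix such a set $\mathcal B$. Then $k\theta\Phi\le f^*/t''$.

For $y\in\mathcal C_i$, let $\tilde y$ be a nearest point of $\mathcal B$ if $\operatorname{dist}(y,\mathcal B)^2\le\theta\Phi/n_i$, and let $\tilde y=y$ otherwise. Let $\pi_i$ be the distribution of $\tilde y$ for a uniformly random $y\in\mathcal C_i$. Then
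$$\pi\ge(\theta/2)\,\pi_i\quad\text{pointwise}. \tag{12}$$
Indeed, each point of $\mathcal B$ has $\pi$-probability at least $1/(2k)\ge\theta/2$. Every other point in the support of $\pi_i$ has $\pi_i$-probability $1/n_i$ and $\pi$-probability at least $\theta/(2n_i)$.

Suppose for a moment that the samples for each $z_i$ are drawn from $\pi_i$, and put $e_i=n_i\|z_i-\mu_i\|^2$. The average of $t_i$ uniform samples from $\mathcal C_i$ has expected squared distance $V_i/(n_it_i)$ from $\mu_i$. Replacing each sample $y$ by $\tilde y$ moves the average by at most $\sqrt{\theta\Phi/n_i}$. So the expectation of $e_i$ is at most $2V_i/t_i+2\theta\Phi$. The sums of $e_i$ over $i\le p$ and over $i>p$ therefore have expectations at most $4f^*/t'$ and $4f^*/t''$. By Markov's inequality, with probability at least $1/2$,
$$\sum_{i\le p}e_i\le\frac{16f^*}{t'}\qquad\text{and}\qquad\sum_{i>p}e_i\le\frac{16f^*}{t''}. \tag{13}$$

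The algorithm actually draws its $S$ samples from $\pi$. By (12), it satisfies (13) with probability at least $(\theta/2)^S/2$. Taking the choice of $\mathcal B$ into account, some trial satisfies (13) with probability at least $1-\exp(-2)>2/3$.

Consider such a trial. For $i>p$, Step 3 gives $\|c_i-z_i\|\le\|c_i^*-z_i\|$. Hence $\|c_i-\mu_i\|\le\|c_i^*-\mu_i\|+2\|z_i-\mu_i\|$, that is,
$$n_i\|c_i-\mu_i\|^2\le P_i+4\sqrt{P_ie_i}+4e_i .$$
The optimal partition is feasible in Step 4. By (1), (13) and the Cauchy–Schwarz inequality, the trial returns a solution of cost
$$f\le f^*+\sum_{i\le p}e_i+4\sum_{i>p}e_i+4\sqrt{\rho f^*\sum_{i>p}e_i}\ \le\ f^*\Big(1+\frac{80}{t'}+16\sqrt{\frac\rho{t''}}\Big)\le(1+\varepsilon)f^* .$$

Each trial takes time polynomial in $L$ and $S$. Since $2/\theta=(2k/\varepsilon)^{\mathcal O(1)}$ and $S=\mathcal O(k/\varepsilon+q\rho/\varepsilon^2)=\mathcal O(E)$, the time bound follows. □

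## 5. CONCLUSIONS

Under randomized SH, and when $q$ and $1/\varepsilon$ are fixed positive powers of $k$, we have determined the exponent of the approximation time for $p$ means and $q$ medoids up to a power $1+o(1)$. It is $k/\varepsilon+q/\varepsilon^2$ for fixed sizes and $k/\varepsilon+q^2/(k\varepsilon^2)$ for arbitrary ones. The two differ because arbitrary sizes allow the medoids to be moved to the cheapest clusters.

We do not know whether the factor $\log(2k/\varepsilon)$ in the exponent of Theorem 12 is needed for the medoid term. It would also be interesting to find the corresponding exponents for sums of unsquared distances.
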